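\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\spn{\mathrm{span}}

\title{A Short Proof of Exactness for the Spacing Test\\
and for Sequential Post-Selection Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Tibshirani, Taylor,
Lockhart and Tibshirani that the spacing test for least angle regression is
exact, for any design, at any step, and without a linear model for the mean.
The proof uses Gram--Schmidt orthogonality, one inner product, and the
rescaling of a uniform variable. It needs neither the polyhedral lemma nor any
result on the covariance test. We also reprove the exactness of their truncated
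Gaussian tests and intervals for forward stepwise regression, least angle
regression, and the lasso. For the last two, one projection identity replaces
three constructions of selection events, and shows that the auxiliary
conditioning in those constructions is redundant.
\end{abstract}

\section{Introduction}

Let $X\in\R^{n\times p}$ be a fixed design, and let the response be
\begin{equation}
\label{eq:model}
y\sim N(\theta,\sigma^2 I),
\end{equation}
with $\sigma>0$ known and $\theta\in\R^n$ arbitrary. \citet{TTLT}, henceforth
TTLT, showed how to test variables chosen by forward stepwise regression (FS),
least angle regression (LAR), or the lasso path, with exact conditional level.
Their Theorem 1 concerns the {\it spacing test}, a closed-form p-value for the
variable that enters at step $k$ of LAR.

We prove that theorem directly. The whole proof consists of Lemma
\ref{lem:pivot} and the two paragraphs after Theorem \ref{thm:spacing}. The rest
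of this paper recovers the results around it: the conservative spacing test,
the exact tests for all three procedures, and the link between the spacing test
and the LAR selection event. The probabilistic step, conditioning on quantities
independent of the tested contrast, is the usual one. The savings are in the
deterministic work, and Table \ref{tab:compare} lists them.

\begin{table}[htb]
\centering
\small
\begin{tabular}{|p{0.21\textwidth}|p{0.39\textwidth}|p{0.29\textwidth}|}
\hline
Task & Route in TTLT & Route here \\
\hline
Truncation limits for the spacing test & Polyhedral lemma, its extension to
random offsets, an independence lemma, and a row-by-row calculation & Read off
from \eqref{eq:event} \\
\hline
Variance of a knot & Lemma 10 of \citet{LTTT} & The inner product
\eqref{eq:one} \\
\hline
Conservative test & Lemma 9 of \citet{LTTT} & The identity \eqref{eq:next} \\
\hline
LAR and lasso selection events & Two constructions with auxiliary sets, and a
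third for LAR that uses Lemmas 7 and 9 of \citet{LTTT} & One construction with
no auxiliary sets (Lemmas \ref{lem:step} and \ref{lem:cone}) \\
\hline
\end{tabular}
\caption{\it Comparison of the two routes. Only the first two rows are needed
for the spacing theorem.}
\label{tab:compare}
\end{table}

\subsection{Related work}

The truncated Gaussian pivot is due to \citet{Lee} and TTLT; \citet{FST} place
it in the theory of exponential families. The quantity $M^+$ below, and its
independence from the current knot, come from \citet{LTTT}. \citet{Suzuki}
reviews the spacing test, with simplified proofs within the polyhedral
framework. \citet{TS} also work in that framework. They write $M^+$ in terms of
candidates for the next knot, point out that it must be replaced by its positive
part, and prove that the conservative test is exact for the fused lasso.

The closest argument to ours is that of \citet{AD}. They freeze the selected
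variables and signs, treat the knots as independent Gaussians, and obtain the
joint law of the knots after selection, under an irrepresentability condition.
We borrow this view of the knots. For the event used by TTLT, it turns out to
need no condition on the design and no analysis of the algorithm.

The underlying geometry goes back to \citet{lars}, who also show that a variable
enters the lasso path with the correct sign. For designs of full column rank,
\citet[Lemmas 6--9]{GN} give a Gram--Schmidt description of LAR. It includes the
increment formula equivalent to \eqref{eq:one}, and an entry rule with positive
denominators. We claim no novelty for these identities. Lemma \ref{lem:cone}
applies at the knots the optimality conditions that \citet{Lee} use at a fixed
penalty, and its proof is the ratio test of the simplex method; see \citet{SH}
for that view of LAR.

\subsection{Notation and outline}

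A {\it signed column} is one of the $2p$ vectors $\pm X_j$. For a linearly
independent set $A$ of signed columns, $P_A^\perp$ projects onto the orthogonal
complement of $\spn(A)$, and $u_A$ is the vector in $\spn(A)$ with $x^Tu_A=1$
for all $x\in A$. Thus $u_\emptyset=0$, and $u_A$ is the vector that TTLT write
as $(X_A^+)^Ts_A$, where $+$ denotes the pseudoinverse. For a signed column $x$,
put
\[
w_A(x)=1-x^Tu_A,\qquad
c_A(x)=\frac{P_A^\perp x}{w_A(x)}\quad\text{when } w_A(x)\neq0 .
\]
Along a sequence $A_0,A_1,\ldots$, we shorten the subscript $A_\ell$ to $\ell$.
Unmarked norms are Euclidean, $e_j$ is the $j$th coordinate vector, and
$\Phi,\phi$ are the standard normal distribution function and density.

Section \ref{sec:summary} describes the results, and Section \ref{sec:pivot}
supplies the probability they need. Section \ref{sec:spacing} proves the spacing
theorem, and Section \ref{sec:exact} treats selection events. Section
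\ref{sec:examples} explains two conventions by example, and Section
\ref{sec:discussion} concludes.

\section{Summary of results}
\label{sec:summary}

Take $X=I_3$ and $\sigma=1$. LAR selects $e_1$ and then $e_2$ when
$y_1>y_2>|y_3|$. If $\theta_2=0$, then given this event and $y_1,y_3$, the
variable $\Phi(y_2)$ is uniform between $\Phi(|y_3|)$ and $\Phi(y_1)$. Its
relative distance from the upper end is the spacing p-value.

Theorem \ref{thm:spacing} says that the same picture holds for every design.
Once the selected columns are fixed, each knot is a multiple of a Gram--Schmidt
coordinate of $y$. The weight in the spacing statistic removes that multiple,
and the lower limit depends only on the remaining coordinates. Theorem
\ref{thm:conservative} is the conservative version, which uses the next knot as
the lower limit.

Theorem \ref{thm:exact} gives exact inference for any contrast after FS, LAR, or
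the lasso. For LAR and the lasso, the event that the first $k$ moves take given
values without ties is a single cone, defined by at most $2pk$ inequalities.

\section{Conditional Gaussian inference on an interval}
\label{sec:pivot}

\begin{lemma}[\textbf{Pivot on an independent interval}]
\label{lem:pivot}
Let $t\sim N(\mu,\tau^2)$, with $\tau>0$, be independent of a random vector $z$.
Suppose that $E=\{z\in D,\ a(z)\le t\le b(z)\}$ has positive probability, where
$D,a,b$ are Borel and $a,b$ may be infinite. Define
\begin{equation}
\label{eq:pivot}
T(\delta)=\frac{\Phi((b-\delta)/\tau)-\Phi((t-\delta)/\tau)}
{\Phi((b-\delta)/\tau)-\Phi((a-\delta)/\tau)} .
\end{equation}
Then $\P(T(\mu)\le\alpha\mid E)=\alpha$ for all $0\le\alpha\le1$.
\end{lemma}

\begin{proof}
The variable $W=\Phi((t-\mu)/\tau)$ is uniform and independent of $z$. Given
$z$, the event $E$ is either null or says that $W$ lies in a certain subinterval
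of $[0,1]$. Then $T(\mu)\le\alpha$ says that $W$ lies in the top fraction
$\alpha$ of that subinterval. So
$\P(T(\mu)\le\alpha,\,E\mid z)=\alpha\,\P(E\mid z)$, and we take expectations.
\end{proof}

\begin{remark}
\label{rem:intervals}
Strict inequalities in $E$ change nothing. The two-sided statistic
$2\min\{T(\mu),1-T(\mu)\}$ is also uniform given $E$. For confidence intervals,
note that $a<t<b$ almost surely on $E$, and that
\[
\frac{T(\delta)}{1-T(\delta)}=
\frac{\int_t^b e^{\delta(s-t)/\tau^2}\phi(s/\tau)\,ds}
{\int_a^t e^{\delta(s-t)/\tau^2}\phi(s/\tau)\,ds}.
\]
As $\delta$ runs over $\R$, the numerator increases continuously from $0$ to
$\infty$, and the denominator decreases continuously from $\infty$ to $0$. So
for $0<\alpha<1$ there is a unique $\delta_\alpha$ with
$T(\delta_\alpha)=\alpha$, and $\mu\ge\delta_\alpha$ exactly when
$T(\mu)\ge\alpha$. Hence $[\delta_\alpha,\infty)$ and
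$[\delta_{\alpha/2},\delta_{1-\alpha/2}]$ each cover $\mu$ with conditional
probability $1-\alpha$.
\end{remark}

\section{The spacing test for LAR}
\label{sec:spacing}

\subsection{The statistic and its conditioning event}

LAR starts from $A_0=\emptyset$ and $\lambda_0=\infty$. At step $\ell$, its
{\it candidates} are the numbers $c_{\ell-1}(x)^Ty$, over signed columns with
$w_{\ell-1}(x)\ne0$. The knot $\lambda_\ell$ is the largest positive candidate
not exceeding $\lambda_{\ell-1}$, and its column $x_\ell$ is added to form
$A_\ell$. If there is no such candidate, LAR stops and $\lambda_\ell=0$. A
positive candidate has $P_{\ell-1}^\perp x\ne0$, so each $A_\ell$ is linearly
independent.

Fix a sequence $x_1,\ldots,x_k$ that LAR can produce, and let $X_{A_k}$ hold the
corresponding columns of $X$, in order. For $1\le\ell\le k$ we now regard
$\lambda_\ell=c_{\ell-1}(x_\ell)^Ty$ as a linear form, defined for all $y$. Put
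\[
v=c_{k-1}(x_k),\qquad \omega_k=\|u_k-u_{k-1}\| .
\]
For a signed column $x\notin\pm A_k$ with $w_{k-1}(x)\neq0$, define
\[
\rho(x)=\frac{c_{k-1}(x)^Tv}{\|v\|^2},\qquad
m(x)=\frac{\big(c_{k-1}(x)-\rho(x)v\big)^Ty}{1-\rho(x)}
\quad\text{when }\rho(x)<1 .
\]
Let $S$ be any fixed set of such columns with $\rho(x)<1$. Write
$M^+=\max_{x\in S}m(x)$, with $\max\emptyset=-\infty$, and $M=\max\{M^+,0\}$.
The conditioning event and the statistic are
\begin{gather}
\label{eq:event}
E_k=\{\lambda_1\ge\cdots\ge\lambda_k\ge M\},\\
\label{eq:spacing}
T_k=\frac{\Phi(\lambda_{k-1}\omega_k/\sigma)-\Phi(\lambda_k\omega_k/\sigma)}
{\Phi(\lambda_{k-1}\omega_k/\sigma)-\Phi(M\omega_k/\sigma)} .
\end{gather}
The event that TTLT write as $\{\Gamma y\ge U\}$ is $E_k$, with $S$ held at the
observed value of
\begin{equation}
\label{eq:S}
S(y)=\{x:\ \rho(x)<1,\ c_{k-1}(x)^Ty\le\lambda_{k-1}\}.
\end{equation}

\subsection{Exactness}

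\begin{theorem}[\textbf{Spacing test}]
\label{thm:spacing}
Under \eqref{eq:model}, if $e_k^TX_{A_k}^+\theta=0$, then
$\P(T_k\le\alpha\mid E_k)=\alpha$ for all $0\le\alpha\le1$.
\end{theorem}

\begin{proof}
Let $L_\ell$ be the line of vectors in $\spn(A_\ell)$ orthogonal to
$A_{\ell-1}$. The lines $L_1,\ldots,L_k$ are mutually orthogonal, and
$c_{\ell-1}(x_\ell)$ spans $L_\ell$. Each vector $c_{k-1}(x)-\rho(x)v$ is
orthogonal to $A_{k-1}$ and to $v$, hence to all these lines. So
$\lambda_1,\ldots,\lambda_k,M$ are independent. As the knots are nondegenerate
Gaussians, $\P(E_k)>0$.

The vector $(X_{A_k}^+)^Te_k$ spans $L_k$, since it lies in $\spn(A_k)$ and
$X_{A_k}^T$ maps it to $e_k$. The hypothesis therefore says that $v^T\theta=0$.
The vector $u_k-u_{k-1}$ also lies in $L_k$, since both terms have inner product
$1$ with each member of $A_{k-1}$. Hence it is parallel to $v$, and
\begin{equation}
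\label{eq:one}
v^T(u_k-u_{k-1})=\frac{x_k^T(u_k-u_{k-1})}{1-x_k^Tu_{k-1}}=1 .
\end{equation}
Thus $\|v\|=1/\omega_k$ and $\lambda_k=v^Ty\sim N(0,\sigma^2/\omega_k^2)$. Apply
Lemma \ref{lem:pivot} with $t=\lambda_k$,
$z=(\lambda_1,\ldots,\lambda_{k-1},M)$, $a=M$, $b=\lambda_{k-1}$, and
$D=\{\lambda_1\ge\cdots\ge\lambda_{k-1}\}$.
\end{proof}

\begin{remark}
\label{rem:conventions}
This is Theorem 1 of TTLT, with two points made explicit. First, they print
$M^+$ in place of $M$ in \eqref{eq:spacing}. The two statements coincide if
$M^+\ge0$ almost surely on $E_k$, and the printed one fails otherwise. Second,
$S$ is held fixed, as it is implicitly in their proof, where $M^+$ is treated as
a maximum of fixed linear forms. Section \ref{sec:examples} shows that both
points are necessary. Corollary \ref{cor:link} shows that, barring ties, the
observed $S(y)$ is determined by $x_1,\ldots,x_k$.
\end{remark}

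\subsection{The conservative version}

On $E_k$, define $\lambda_{k+1}$ by one more step of the LAR rule. Let
$\tilde T_k$ be \eqref{eq:spacing} with $\lambda_{k+1}$ in place of $M$.

\begin{theorem}[\textbf{Conservative spacing test}]
\label{thm:conservative}
Under the hypotheses of Theorem \ref{thm:spacing},
$\P(\tilde T_k\le\alpha\mid E_k)\le\alpha$ for all $0\le\alpha\le1$.
\end{theorem}

\begin{proof}
By \eqref{eq:one}, $u_k=u_{k-1}+v/\|v\|^2$. Also
$P_k^\perp=P_{k-1}^\perp-vv^T/\|v\|^2$, and $x^Tv/\|v\|^2=w_{k-1}(x)\rho(x)$
whenever $\rho(x)$ is defined. Therefore
\begin{equation}
\label{eq:next}
w_k(x)=w_{k-1}(x)\big(1-\rho(x)\big),\qquad
P_k^\perp x=w_{k-1}(x)\big(c_{k-1}(x)-\rho(x)v\big).
\end{equation}
Dividing gives $m(x)=c_k(x)^Ty$ for $x\in S$. So on $E_k$, each such $m(x)$ is a
candidate at step $k+1$ not exceeding $\lambda_k$. It follows that
$M\le\lambda_{k+1}\le\lambda_k$, and hence $\tilde T_k\ge T_k$.
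\end{proof}

\section{Selection events and exact tests for FS, LAR, lasso}
\label{sec:exact}

The {\it history} of a procedure is the sequence $x_1,\ldots,x_k$ of signed
columns that it moves into or out of the active set. Ties, if they occur, are
broken by a fixed ordering of the signed columns.

\subsection{The FS selection event}

At step $\ell$, FS chooses the signed column that maximizes
$x^TP_{\ell-1}^\perp y/\|P_{\ell-1}^\perp x\|$, among those with
$P_{\ell-1}^\perp x\ne0$. Indeed, the square of this ratio is the drop in the
residual sum of squares, and its sign is that of the fitted coefficient of $x$.
Given the history, these ratios are fixed linear forms in $y$. So the event of a
given history is defined by homogeneous linear inequalities, as TTLT observe.

\subsection{The LAR and lasso selection events}

For an active set $A$, the residual at level $\lambda$ is
$r_A(\lambda)=P_A^\perp y+\lambda u_A$. It is the unique vector $r$ such that
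\begin{equation}
\label{eq:char}
y-r\in\spn(A),\qquad x^Tr=\lambda\quad\text{for all }x\in A .
\end{equation}
Give each signed column a {\it slack},
\[
g_A(x,\lambda)=
\begin{cases}
\lambda-x^Tr_A(\lambda)=w_A(x)\lambda-x^TP_A^\perp y, & x\notin A,\\
\text{the coefficient of $x$ in $y-r_A(\lambda)$, in the basis $A$}, & x\in A .
\end{cases}
\]
Each slack is linear in $(\lambda,y)$, so its slope in $\lambda$ does not depend
on $y$.

LAR {\it monitors} the slacks with $x\notin A$, and the lasso path algorithm
monitors all of them. In both, the candidates are the roots of the monitored
slacks of nonzero slope, omitting the column just moved.\footnote{TTLT state
this omission after an addition. It is equally needed after a deletion, which
would otherwise be undone at once.} The largest positive candidate not exceeding
the previous knot wins, and its column moves into or out of $A$. A {\it tie}
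means that another candidate equals the winner.

\begin{lemma}[\textbf{One move}]
\label{lem:step}
Let $x\notin A$, let $B=A\cup\{x\}$ be linearly independent, and put
$q=P_A^\perp x$. Then
\begin{equation}
\label{eq:step}
r_B(\lambda)=r_A(\lambda)+g_A(x,\lambda)\,q/\|q\|^2 .
\end{equation}
Consequently, {\rm(i)} $g_B(x,\lambda)=-g_A(x,\lambda)/\|q\|^2$, and {\rm(ii)}
at any $\lambda$ where this vanishes, every signed column has the same slack for
$A$ as for $B$.
\end{lemma}

\begin{proof}
Since $q\perp A$ and $x^Tq=\|q\|^2$, the right side of \eqref{eq:step} satisfies
\eqref{eq:char} for $B$. Part (i) follows because $q-x\in\spn(A)$. In part (ii),
the two residuals are equal.
\end{proof}

Fix a history that LAR or the lasso can produce. Let $\lambda_\ell$ be the root
of $g_{\ell-1}(x_\ell,\cdot)$, again regarded as a linear form in $y$.

\begin{lemma}[\textbf{Selection is decided at the knots}]
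\label{lem:cone}
The algorithm follows this history without ties if and only if
\begin{equation}
\label{eq:cone}
\lambda_1>\cdots>\lambda_k>0,\qquad
g_{\ell-1}(x,\lambda_\ell)>0\quad
\text{for all $\ell\le k$ and all $x\ne x_\ell$ monitored at step $\ell$}.
\end{equation}
In that case, at each step $\ell\le k+1$, a candidate is at most
$\lambda_{\ell-1}$ if and only if its slack has positive slope.
\end{lemma}

The reason is that slacks are affine between knots and continuous across them;
Appendix \ref{app:cone} has the proof. There are at most $2pk$ inequalities in
\eqref{eq:cone}. TTLT also condition on which candidates were below the previous
knot. By the last claim of the lemma, the history already contains that
information. Ties have probability zero for designs in general position
(Appendix \ref{app:ties}).

\subsection{The exact tests and intervals}

Here we allow $y\sim N(\theta,\Sigma)$ with any known $\Sigma$, and any fixed
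contrast $v$ with $\tau^2=v^T\Sigma v>0$. Put $t=v^Ty$, $h=\Sigma v/\tau^2$ and
$z=y-th$. Then $z$ is uncorrelated with $t$, hence independent of it. Each row
of a system $\Gamma y\ge\gamma$ either bounds $t$ or involves $z$ alone. So this
polyhedron has the form required by Lemma \ref{lem:pivot}, with
\begin{equation}
\label{eq:limits}
a=\max_{j:(\Gamma h)_j>0}\frac{(\gamma-\Gamma z)_j}{(\Gamma h)_j},\qquad
b=\min_{j:(\Gamma h)_j<0}\frac{(\gamma-\Gamma z)_j}{(\Gamma h)_j}.
\end{equation}
These are the truncation limits of TTLT. We allow some of the inequalities
defining a polyhedron to be strict.

\begin{theorem}[\textbf{Exact inference after FS, LAR, lasso}]
\label{thm:exact}
Let $H$ be the event that one of the three procedures has a given history, and
suppose $\P(H)>0$. Then $H$ can be partitioned into finitely many polyhedra. If
ties have probability zero, one cone suffices, up to a null set. For any such
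partition, compute \eqref{eq:pivot} and \eqref{eq:limits} from the piece
containing $y$. Then
\[
\P\big(T(v^T\theta)\le\alpha\mid H\big)=\alpha,\qquad 0\le\alpha\le1,
\]
and the tests and intervals of Remark \ref{rem:intervals} are exact given $H$.
\end{theorem}

\begin{proof}
Membership in $H$ is decided by finitely many comparisons of fixed linear forms,
and their possible outcomes give a partition. The single cone comes from the FS
rule or from Lemma \ref{lem:cone}. Apply Lemma \ref{lem:pivot} on each piece of
positive probability, and average over the pieces.
\end{proof}

Since the partition is arbitrary, this includes p-values computed from cells
that record more than the history, as in TTLT.

\subsection{Back to the spacing test}

The next result, proved in Appendix \ref{app:link}, relates $E_k$ to the event
that LAR actually makes the given selections.

\begin{corollary}[\textbf{The spacing event and the selection event}]
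\label{cor:link}
Let $C$ be the event that LAR follows $x_1,\ldots,x_k$ without ties, and suppose
$\P(C)>0$.
\begin{enumerate}
\item[(a)] On $C$, the set \eqref{eq:S} equals
$\{x\notin\pm A_k: w_{k-1}(x)>0,\ w_k(x)>0\}$. With this choice of $S$, we have
$C\subseteq E_k$.
\item[(b)] If $\|X^Tu_\ell\|_\infty\le1$ for all $\ell\le k$, then under the
hypotheses of Theorem \ref{thm:spacing}, $\tilde T_k$ is exactly uniform given
$C$.
\end{enumerate}
\end{corollary}

Part (b) is the kind of conclusion that \citet{AD} reach under their
irrepresentability condition. It also yields the exact fused lasso test of
\citet{TS}, whose Proposition 4 verifies the hypothesis for that design.

\section{Examples}
\label{sec:examples}

We now justify the two conventions in Remark \ref{rem:conventions}.

\subsection{The lower limit cannot be negative}

Where $M^+<0$, using $M^+$ instead of $M$ enlarges the denominator of
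\eqref{eq:spacing}. So if $\P(M^+<0\mid E_k)>0$, the resulting statistic has
conditional null mean below $1/2$, and is not uniform. This can happen with $S$
nonempty. Take columns $X_1=e_1$ and $X_2=2e_1+e_2$, with $k=1$ and $x_1=e_1$.
Then $S=\{-X_2\}$ and $M^+=-y_2/3$, while $E_1$ contains the positive quadrant.

\subsection{The index set cannot move with the response}

Take columns $e_1$, $e_2$ and $X_3=(e_2+e_3)/2$, with $k=2$, $x_1=e_1$,
$x_2=e_2$ and $\sigma=1$. The mean $\theta=(N,0,2N)$ satisfies the null
hypothesis. We have $\lambda_1=y_1$, $\lambda_2=y_2$, $\omega_2=1$, and
\[
c_1(\pm X_3)^Ty=\pm(y_2+y_3)/2,\qquad m(X_3)=y_3,\qquad m(-X_3)=-y_3/3 .
\]
Suppose that $S$ in \eqref{eq:event} and \eqref{eq:spacing} were recomputed as
$S(y)$ at every $y$. As $N\to\infty$, with probability tending to one we have
$y_1>y_2$ and $y_3>\max\{y_2,0\}$. In that case \eqref{eq:event} holds exactly
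when $y_2\ge0$ and $X_3\notin S(y)$, and then $M=0$.

The condition $X_3\notin S(y)$ reads $y_2>2y_1-y_3$, whose right side is
$N(0,5)$ and independent of $y_2$. So the limiting conditional density of $y_2$
is proportional to $\phi(s)\Phi(s/\sqrt5)$ on $s>0$. The statistic approaches
$2(1-\Phi(y_2))$, which is uniform only when $y_2$ is half-normal. Exactness
therefore fails for large $N$.

\section{Discussion}
\label{sec:discussion}

Exactness of the spacing test rests on two geometric facts: the knots are
orthogonal linear forms in $y$, and $\omega_k$ normalizes the $k$th of them. The
dynamics of LAR matter only when $E_k$ is compared with the selection event. As
in TTLT, the guarantee for a general design is conditional on $E_k$, which may
be larger than the selection event. Theorem \ref{thm:exact} gives inference
conditional on the selection event itself. We have not revisited the asymptotic
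comparison with the covariance test, which is a separate result of TTLT.

\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:cone}}
\label{app:cone}

We induct on the step, carrying along the following property.
\begin{quote}
$(*)_\ell$\quad Every slack monitored at step $\ell$ is positive just below
$\lambda_{\ell-1}$. Except for the slack of $x_{\ell-1}$, it is also positive at
$\lambda_{\ell-1}$.
\end{quote}
For $\ell=1$ we read this as positivity for all large $\lambda$. It holds
because the slacks are $\lambda-x^Ty$.

Suppose that the first $\ell-1$ moves have been made without ties, and that
$(*)_\ell$ holds. Then no candidate equals $\lambda_{\ell-1}$, and a candidate
lies below $\lambda_{\ell-1}$ exactly when its slack has positive slope.
Monitored slacks that supply no candidate have no zero below $\lambda_{\ell-1}$.
So $x_\ell$ wins without a tie exactly when $0<\lambda_\ell<\lambda_{\ell-1}$
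and no other monitored slack vanishes on $[\lambda_\ell,\lambda_{\ell-1})$. An
affine function that is positive near the right end of this interval has no zero
in it exactly when it is positive at the left end. This gives the conditions in
\eqref{eq:cone} for step $\ell$.

Assume these conditions. Apply Lemma \ref{lem:step} with $A$ the smaller and $B$
the larger of $A_{\ell-1},A_\ell$. By part (ii), the monitored slacks of columns
other than $x_\ell$ are still positive at $\lambda_\ell$ after the move. The old
slack of $x_\ell$ is positive just below $\lambda_{\ell-1}$ and zero at
$\lambda_\ell$, so it is negative below $\lambda_\ell$. By part (i), its new
slack is positive there. This proves $(*)_{\ell+1}$. \qed

\subsection{Ties under general position}
\label{app:ties}

General position, in the sense of \citet{unique}, means that the affine hull of
at most $\min\{n,p\}$ signed columns with distinct indices contains no signed
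column of another index. We show that LAR and the lasso then have no ties,
almost surely under \eqref{eq:model}.

There are finitely many active sets. So a tie has positive probability only if,
for some $A$, the roots of two columns $x\ne x'$ are the same nonzero linear
form in $y$. Active slacks depend on $y$ through linearly independent vectors in
$\spn(A)$, and inactive slacks through vectors orthogonal to $\spn(A)$. Hence
$x,x'\notin A$, and $P_A^\perp x'$ is parallel to $P_A^\perp x\ne0$.

Put $B=A\cup\{x\}$. Then $x'\in\spn(B)$, so $g_B(x',\lambda)=w_B(x')\lambda$. By
Lemma \ref{lem:step}(ii), this vanishes at the tied positive knot, so
$x'^Tu_B=1$. The coefficients of $x'$ in the basis $B$ therefore sum to one. In
particular $x'\notin-B$, and we have contradicted general position. \qed

\subsection{Proof of Corollary \ref{cor:link}}
\label{app:link}

(a) On $C$, Lemma \ref{lem:cone} shows that $c_{k-1}(x)^Ty\le\lambda_{k-1}$
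exactly when $w_{k-1}(x)>0$. Given this, \eqref{eq:next} shows that $\rho(x)<1$
exactly when $w_k(x)>0$. For such $x$, the number $m(x)=c_k(x)^Ty$ is a
candidate at step $k+1$ whose slack has positive slope. So $m(x)\le\lambda_k$,
again by Lemma \ref{lem:cone}. The knots are decreasing and positive on $C$, so
$C\subseteq E_k$.

(b) The hypothesis says that $w_\ell(x)\ge0$ for all $x$ and all $\ell\le k$. By
Lemma \ref{lem:step}(ii), for $\ell<k$ and $x\notin A_\ell$,
\[
g_{\ell-1}(x,\lambda_\ell)=g_\ell(x,\lambda_\ell)
=g_\ell(x,\lambda_{\ell+1})+w_\ell(x)(\lambda_\ell-\lambda_{\ell+1}).
\]
For $x=x_{\ell+1}$, the first term on the right is zero and $w_\ell(x)>0$. So,
given the order of the knots, the slack inequalities in \eqref{eq:cone} at step
$\ell+1$ imply those at step $\ell$. Only those at step $k$ remain, and by Lemma
\ref{lem:step}(ii) they read
\[
w_k(x)\lambda_k>x^TP_k^\perp y,\qquad x\notin A_k .
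\]
Those with $w_k(x)=0$ involve $P_k^\perp y$ alone. The others, together with
$\lambda_k>0$, say that $\lambda_k>a$, where $a$ is the maximum of $0$ and all
the candidates $c_k(x)^Ty$. This $a$ is a function of $P_k^\perp y$, and it
equals $\lambda_{k+1}$ on $C$. Apply Lemma \ref{lem:pivot} with
$t=\lambda_k\sim N(0,\sigma^2/\omega_k^2)$, $b=\lambda_{k-1}$, and
$z=(\lambda_1,\ldots,\lambda_{k-1},P_k^\perp y)$. \qed

\end{document}
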